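# The Price of Compatibility: Strategy-Proof Multi-Bidder Auctions Need Exponentially Large Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menu-based methods for automated mechanism design show each bidder a finite menu that depends on the other bids. They aim to be expressive, exactly strategy-proof (SP), and multi-bidder at once. For one bidder with bounded values and a fixed number of items, $\mathrm{poly}(1/\epsilon)$ menu elements suffice to come within $\epsilon$ of the optimal revenue. We prove that a second bidder changes this. With two independent additive bidders and three items, $2^{\Omega(1/\epsilon)}$ elements can be necessary. An exponential bound also holds for neural representations that do not use menus. With correlated bidders, no bound on menu size suffices, even for two items and $\epsilon=1/100$. For independent bidders we prove a finite, doubly exponential bound, which yields a linear program for exactly SP, near-optimal auctions on continuous domains. We improve this bound to a single exponential for a class containing our hard instances, and to a polynomial for smooth priors.

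## 1 Introduction

Revenue-optimal auctions are understood for one item [Myerson 1981]. For several items and bidders, optimal strategy-proof (SP) auctions are known only in special cases [Yao 2017; Okada and Mikami 2026]. Automated mechanism design [Conitzer and Sandholm 2002] and differentiable economics [Dütting et al. 2024] respond by searching a parameterized family of auctions. This raises the question of how large the family must be.

Wang, Jiang, and Parkes [2024] ask for a family with three properties: it should be *expressive*, exactly *strategy-proof*, and *multi-bidder*. Their architecture, GemNet, maps the bids of a bidder's rivals to a menu of $K$ priced lotteries. The menus must be *compatible*, meaning that the bidders' choices never over-allocate an item. The case for expressiveness rests on the fact that every SP auction has a menu representation [Hammond 1979]. That representation may be infinite, however, while $K$ is finite.

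For one bidder this is harmless, because a discounted menu can be rounded to a grid with little loss. With several bidders, rounding moves the boundary between two choices. A bidder near that boundary may switch to an item promised to someone else. We show that this difficulty is inherent.

**Our Contributions.** We study the menu size needed to come within $\epsilon$ of the optimal SP revenue, for additive bidders with bounded values. In the following table, the numbers of bidders and items are fixed.

| Setting | Worst-case menu size | Source |
|---|---|---|
| One bidder | $\mathrm{poly}(1/\epsilon)$ | Hart and Nisan [2013]; Dughmi et al. [2014] |
| Independent bidders, $\ge3$ items | at least $2^{\Omega(1/\epsilon)}$, at most $2^{2^{\mathrm{poly}(1/\epsilon)}}$ | Theorems 5, 8 |
| Two independent bidders, one with a fixed number $T\ge3$ of types, $\ge3$ items | $2^{(1/\epsilon)^{\Theta(1)}}$ | Theorems 5, 9 |
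| Correlated bidders, $\ge2$ items | unbounded | Theorem 6 |
| Smooth priors | $\mathrm{poly}(1/\epsilon)$ | Theorem 10 |

The main result is the exponential lower bound. It allows any dependence of menus on rival bids and any tie-breaking. It also bounds the size of networks that compute the auction without using menus. Dropping any one of the three properties permits a polynomial representation (Sec. 3.3), so the exponential cost comes from requiring all three.

The idea is as follows. Against one rival bid, a bidder's chance of winning item 1 must rise with her value for item 1. Against another, the same holds for item 2. The rival's incentives make it costly for these two chances to differ. We place the bidder's types on two staircases that approach a common point from opposite sides, and apply the two monotonicity constraints in turn. After $\Theta(1/\epsilon)$ steps, any near-optimal auction must separate two exponentially close types. An almost worthless third item then lets us repeat this separation at exponentially many places.

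### 1.1 Additional related work

Menu size was introduced for one buyer by Hart and Nisan [2013]. Dughmi et al. [2014] treat bounded values, and Babaioff et al. [2017] obtain finite bounds for unbounded independent values. Gonczarowski [2018] proves a lower bound that is polynomial in $1/\epsilon$. For several bidders, Yin [2026] proves an inverse-polynomial revenue loss from limiting the number of interim allocation levels in Bayesian auctions. We know of no earlier superpolynomial lower bound on menu size, in terms of $1/\epsilon$, for bounded values and a fixed number of items.

Discretization gives approximately SP auctions [Gonczarowski and Weinberg 2018; Brustle et al. 2020] and exactly Bayesian incentive compatible ones [Daskalakis and Weinberg 2012]. Lundy and Fu [2020] identify obstacles to extending truthful mechanisms beyond discrete type spaces. Banihashem et al. [2026] prove query lower bounds for dominant-strategy welfare reductions. Our lower bounds hold with a known prior and unlimited computation.

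We use several existing tools. Lemma 2 is a duality argument in the spirit of Cai et al. [2016]. Quadratic prices that make truthfulness strict appear in Fiat et al. [2013], and prior-preserving resampling in Hartline and Lucier [2010]. Theorem 9 builds on the matching technique of Hartline et al. [2011], Bei and Huang [2011], and Daskalakis and Weinberg [2012].

## 2 Preliminaries

**Sealed-Bid Auction.** There are $n$ risk-neutral additive bidders and $m$ items. Bidder $i$ has a type $v_i\in V=[0,v_{\max}]^m$, and the profile $\mathbf v$ is drawn from a prior $F$. Bidders are *independent* if $F=F_1\times\cdots\times F_n$. One bidder's values may be correlated across items.

An auction specifies measurable allocation probabilities $x_i(\mathbf v)\in[0,1]^m$, with $\sum_i x_i\le\mathbf 1$, and payments $p_i(\mathbf v)\ge0$. Utility is $\langle v_i,x_i\rangle-p_i$. An auction is *incentive compatible* (IC) if truthful bidding maximizes utility against every profile of other bids. It is *individually rational* (IR) if truthful utility is always nonnegative. An *SP auction* has both properties on all of $V^n$.

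Let $\mathrm{OPT}(F)$ be the supremum of expected revenue over SP auctions. An SP auction is *$\epsilon$-optimal* if it earns at least $\mathrm{OPT}(F)-\epsilon v_{\max}$.

**Menu-Based Auction Design.** The *menu* of bidder $i$ at $\mathbf v_{-i}$ is the set of bundle-price pairs $(x_i,p_i)$ that she can obtain by varying her bid. The *menu size* of an auction is the supremum of the cardinalities of its menus. Compatible menus with $K$ elements define an auction of menu size at most $K$. We call $(\mathbf 0,0)$ the *null element*.

**Lemma 1 [Standard Facts].**

*(a) Each menu element is optimal for a convex set of types. If elements with bundles $x,x'$ are optimal for $v,v'$, respectively, then $\langle v-v',x-x'\rangle\ge0$.*

*(b) Given an IC rule with nonnegative bundles, subtracting $p_i(\mathbf 0,\mathbf v_{-i})$ from bidder $i$'s payments preserves IC and gives IR and nonnegative payments. If the rule was already IR, no payment falls.*

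*(c) A two-bidder IC and IR auction on a finite set $S_1\times S_2$ extends to an SP auction on $V^2$.*

*Proof.* (a) Optimality is a system of linear inequalities in the type. Adding two of them gives the second claim.

(b) Type $\mathbf 0$ chooses a cheapest element, which becomes free. If the rule was IR, the old price of that element was at most zero.

(c) Give a bidder nothing when her rival's bid is outside the rival's set. Otherwise let her choose from her original menu and the null element, retaining the original choices on $S_1\times S_2$. Outside $S_1\times S_2$, at most one bidder receives anything. ∎

## 3 The Staircase Construction

In this section $n=2$ and $v_{\max}=7$. Subscripts on types and bundles denote items.

### 3.1 A Two-Item Instance

Bidder 2 has three equally likely types,
$$w^1=(5,0),\qquad w^2=(0,5),\qquad w^3=(7,7).$$
Fix an even $L\ge2$. For $0\le k<L$, let $d^k=2^{-k}(\tfrac14,1)$ if $k$ is even and $d^k=2^{-k}(1,\tfrac14)$ if $k$ is odd. Bidder 1 independently has type $v$ with probability $f(v)/17$:

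| Type $v$ | $A=(2,2)$ | $B=(5,1)$ | $B'=(1,5)$ | $v^{k,\pm}=(4,4)\pm d^k$ |
|---|---|---|---|---|
| $f(v)$ | $7$ | $4$ | $4$ | $1/L$ each |

We call the $2L$ types $v^{k,\pm}$ *staircase types*. At $(v,w^j)$, write $(x^j(v),p^j(v))$ for Bidder 1's outcome and $(y^j(v),q^j(v))$ for Bidder 2's.

**The target auction.** At $(v,w^j)$ with $j\in\{1,2\}$, there are two cases.

- If $v_j>4$, Bidder 1 gets both items and pays 6.
- If $v_j<4$, Bidder 2 gets item $j$ and pays 5, and Bidder 1 gets the other item and pays 2.

At $(v,w^3)$, Bidder 2 gets both items. She pays 12 if $\min(v_1,v_2)<4$, and 14 otherwise.

This auction is IC and IR on the support. Bidder 1 faces an upgrade price of 4 for item $j$. Type $w^3$ is left a utility of 2 exactly when a single item is offered to her at price 5. We mark the target's quantities with a star, and write $R^*$ for its revenue.

**Measuring deviations.** For a staircase type $v$ and $j\in\{1,2\}$, let
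$$e_j=|x^j_j(v)-x^{*j}_j(v)|,\qquad r_j=1-x^j_{3-j}(v),$$
$$\lambda(v)=|v_1-4|\,e_1+|v_2-4|\,e_2+|e_1-e_2|+3(r_1+r_2).$$
The last two terms keep their weight as $v$ approaches $(4,4)$.

**Lemma 2 [Cost of Deviating].** *Consider any feasible, IC and IR rule on the support, with payments of any sign and revenue $R$. Then*
$$51(R^*-R)\ge\frac1L\sum_{v\text{ staircase}}\lambda(v).$$

*Proof.* (I) We first eliminate Bidder 2. Fix $v$ and put $\theta_j=x^j_j(v)$ for $j=1,2$. IR gives $q^j\le5y^j_j$, so type $w^3$ can obtain utility at least $2\max(y^1_1,y^2_2)$. Welfare at $(v,w^3)$ is at most 14. Hence
$$p^3+q^1+q^2+q^3\le14+5(y^1_1+y^2_2)-2\max(y^1_1,y^2_2).$$
The right side increases in both variables, and $y^j_j\le1-\theta_j$. It is therefore at most
$$22-4\theta_1-4\theta_2-|\theta_1-\theta_2|.\tag{1}$$

Set $c_1(B)=5$, $c_1(B')=3$, and $c_1(v)=4$ otherwise. Set $c_2=8-c_1$. For $A,B,B'$, expression (1) is at most $22-c_1\theta_1-c_2\theta_2$. For a staircase type, $|\theta_1-\theta_2|=|e_1-e_2|$, because $\theta_1^*=\theta_2^*\in\{0,1\}$. With $\Pi_j=\sum_v f(v)\,(p^j(v)-c_j(v)x^j_j(v))$, we obtain
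$$51R\le22\cdot17+\Pi_1+\Pi_2-\frac1L\sum_{v\text{ staircase}}|e_1-e_2|.\tag{2}$$
The target satisfies (2) with equality.

(II) We next bound $\Pi_1$. Write $x=x^1$, and let $u(v)$ be Bidder 1's utility against $w^1$. Then
$$p^1-c_1x_1=\big[(v_1-c_1)x_1+v_2x_2\big]-u(v).$$
Put $a=x_1(A)+1-x_2(A)$ and $b=1-x_2(B)$. Relative to the target, the bracket falls by $2a$ at $A$, by $b$ at $B$, and by a nonnegative amount at $B'$. At a staircase type it falls by at least $|v_1-4|e_1+3r_1$.

Utilities at $A$ and $B$ are at least their target value of zero. Type $B'$ and the types $v^{k,-}$ can imitate $A$, so
$$u(v)\ge\langle v-A,x(A)\rangle\ge u^*(v)-\|v-A\|_\infty\,a.$$
The norm is 3 for $B'$ and at most 2 for $v^{k,-}$. The types $v^{k,+}\in(4,5]^2$ can imitate $B$, so
$$u(v)\ge(v_1-5)x_1(B)+(v_2-1)x_2(B)\ge u^*(v)-4b.$$
After weighting by $f$, the possible savings in utility total at most $(4\cdot3+2)a+4b$. The losses at $A$ and $B$ total $14a+4b$, which is the same amount. Thus
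$$\Pi_1^*-\Pi_1\ge\frac1L\sum_{v\text{ staircase}}\big(|v_1-4|e_1+3r_1\big).$$
Exchanging the items, and exchanging $B$ with $B'$, gives the corresponding bound for $\Pi_2$. Combining both bounds with (2) proves the lemma. ∎

**Lemma 3 [Separation].** *Under the assumptions of Lemma 2, for either sign,*
$$\|x^1(v^{L-1,\pm})-x^{*1}(v^{L-1,\pm})\|_1\le153L(R^*-R).$$

*Proof.* Fix the sign, and let a superscript $k$ on $e$, $r$, and $\lambda$ denote the value at $v^{k,\pm}$. Put $E^k=\max(e_1^k,e_2^k)$ and $r^k=r_1^k+r_2^k$.

Let $j=1$ for even $k$ and $j=2$ for odd $k$. From $d^k$ to $d^{k+1}$, coordinate $j$ increases by $2^{-k}/4$, while the other coordinate changes by at most $2^{-k}$. Lemma 1(a), applied to the menu at $w^j$, gives for either sign
$$e_j^{k+1}\le e_j^k+4|r_j^{k+1}-r_j^k|.$$
Consequently
$$E^{k+1}\le E^k+|e_1^{k+1}-e_2^{k+1}|+4(r^k+r^{k+1}).$$
Also $E^0\le e_2^0+|e_1^0-e_2^0|$, and $e_2^0$ has coefficient 1 in $\lambda^0$. Summing gives
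$$E^{L-1}+r^{L-1}\le e_2^0+\sum_k\big(|e_1^k-e_2^k|+8r^k\big)\le3\sum_k\lambda^k.$$
The norm in the statement equals $e_1^{L-1}+r_1^{L-1}$, so Lemma 2 completes the proof. ∎

### 3.2 Adding a Third Item

Let $\epsilon$ be small, and let $L$ be the largest even integer not exceeding $1/(30000\epsilon)$. Put
$$d=d^{L-1}=2^{1-L}(1,\tfrac14),\qquad N=\Big\lfloor\sqrt{\epsilon2^L/20}\Big\rfloor=2^{\Omega(1/\epsilon)}.$$
Then $2\|d\|_1\le\epsilon/(4N^2)$.

For each $\omega\in\{+1,-1\}^N$, define an independent prior $F_\omega$ on three items. Bidder 2 is as before and values item 3 at zero. Bidder 1 draws $v$ as before and an independent uniform $s\in\{1,\dots,N\}$. Her type, which we label $[v,s]$, is
$$(v-2\omega_sd,\ \epsilon s/N).$$
Define the collinear bids $z^s=(4,4,\epsilon s/N)$ and the statistic $\phi(x)=x_1+x_2/4-3/4$.

**Lemma 4 [Near-Optimal Menus Encode $\omega$].** *Fix an $\epsilon$-optimal SP auction for $F_\omega$, and consider Bidder 1's menu at $w^1$. For at least $9N/10$ indices $s$, every element that is optimal for $z^s$ has $\omega_s\phi(x)>0$.*

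*Proof.* (I) We show that $\mathrm{OPT}(F_\omega)\ge R^*-\epsilon/4$. At $([v,s],w^j)$, give Bidder 2 her target outcome at $(v,w^j)$. Give Bidder 1 the bundle $(x^{*j}(v),s/N)$ at the nonnegative price
$$p^{*j}(v)-2\omega_s\langle d,x^{*j}(v)\rangle+\frac{\epsilon s^2}{2N^2}.$$
If type $[v,s]$ bids $[v',s']$, her utility is
$$\Big(\langle v,x^{*j}(v')\rangle-p^{*j}(v')\Big)+2(\omega_{s'}-\omega_s)\langle d,x^{*j}(v')\rangle+\frac{\epsilon\,(s^2-(s-s')^2)}{2N^2}.$$
The first term is maximized at $v'=v$. The second vanishes when $s'=s$ and is otherwise at most $\epsilon/(2N^2)$. The third falls by at least that amount when $s'\ne s$. The auction is therefore IC and IR on the support, and it extends by Lemma 1(c). It earns at least $R^*-\epsilon/4$.

(II) Now take the given auction and fix $s$. Define a rule for the two-item instance by running the auction at $([v,s],w^j)$, discarding item 3, and replacing Bidder 1's payment $p$ by
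$$p+2\omega_s\langle d,(x_1,x_2)\rangle-(\epsilon s/N)x_3.$$
Every utility, truthful or not, is unchanged, so this rule is IC and IR. Payments fall by at most $5\epsilon/4$. If $R_s$ is its revenue, then
$$\frac1N\sum_s(R^*-R_s)\le\frac\epsilon4+7\epsilon+\frac{5\epsilon}4\le9\epsilon.$$

Let $\hat x^s$ be the allocation of the first two items at $([v^{L-1,\omega_s},s],w^1)$. Its target is $(1,1)$ if $\omega_s=+1$ and $(0,1)$ if $\omega_s=-1$. By Lemma 3, its average $\ell_1$ distance from the target is at most $153L\cdot9\epsilon<1/20$. The distance is thus below $1/2$ for at least $9N/10$ indices. Since $\phi$ equals $\omega_s/2$ at the target, these indices have $\omega_s\phi(\hat x^s)>0$.

(III) The type $[v^{L-1,\omega_s},s]$ equals $z^s-\omega_s(d,0)$, and $d$ is a positive multiple of $(1,\tfrac14)$. By Lemma 1(a), every element that is optimal for $z^s$ has $\omega_s\phi(x)\ge\omega_s\phi(\hat x^s)$. ∎

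**Theorem 5 [Exponential Lower Bound].** *There is $c>0$ such that the following hold for two independent additive bidders, three items, and all sufficiently small $\epsilon$.*

*(a) For some finitely supported prior, in which Bidder 2 has three types, every $\epsilon$-optimal SP auction has menu size at least $2^{c/\epsilon}$.*

*(b) Suppose a program computes allocations from the bids and $W$ real parameters, using at most $t$ arithmetic operations, comparisons, and exponentials. If, for every independent prior, some parameter setting gives the allocation rule of an $\epsilon$-optimal SP auction, then $Wt\ge2^{c/\epsilon}$.*

*Proof.* (a) Let the signs $\omega_s$ alternate. Call an index *correct* if it satisfies the conclusion of Lemma 4. At least $N-1-N/5$ adjacent pairs consist of correct indices. There is therefore an increasing sequence of at least $4N/5$ correct indices with alternating signs.

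Choose an optimal element for $z^s$ at each of these indices. Elements chosen at opposite signs are distinct. If one element were chosen twice at the same sign, Lemma 1(a) would make it optimal at an intermediate correct index of the opposite sign, which is impossible. The menu at $w^1$ thus has at least $4N/5$ elements.

(b) Each parameter setting gives a binary vector that records whether $\phi>0$ at each profile $(z^s,w^1)$. By Lemma 4, the Hamming balls of radius $N/10$ around these vectors cover all $2^N$ vectors. Each ball has size $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$, so at least $2^{0.53N}$ vectors occur. By the Sauer–Shelah lemma, this class of tests has VC dimension greater than $N/10$.

A class of binary functions computed with $W$ real parameters and $O(t)$ operations of the stated kinds has VC dimension $O(W^2t^2)$ [Anthony and Bartlett 1999, Theorem 8.14]. Hence $Wt=\Omega(\sqrt N)$. ∎

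### 3.3 Discussion

(1) *All three properties matter.* One bidder needs only polynomial menus, and restricted families such as separate second-price auctions have small descriptions. If exactness is dropped, average a near-optimal auction under the prior over products of cubes of side $\epsilon/m$. For independent bidders, this preserves revenue and feasibility and violates IC and IR by at most $\epsilon$, by (3) below. For fixed $n$ and $m$, the result is a table of polynomial size.

(2) *The bidders can be identically distributed.* Let each bidder take the role of Bidder 1 or Bidder 2 with equal probability. Add two items. Role $j$ values item $3+j$ at 30 and the other new item at zero.

For each pair of roles, run an optimal three-item auction and sell the valued new items at full value, splitting equally when the roles coincide. A bidder who misreports her role pays at least 15 for a worthless item and gains at most 14. By Lemma 1(b,c), the optimum is therefore the average of the four conditional optima. A near-optimal auction must then be near-optimal for the role pair $(1,2)$. Deducting the value of the new items from payments reduces that case to Theorem 5. The theorem thus holds for two i.i.d. bidders and five items, with a smaller $c$.

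## 4 Correlated Bidders

The staircase was needed to make the seller treat nearly identical types differently. Correlation does this directly, at every scale.

**Theorem 6 [No Uniform Bound under Correlation].** *For every $K$, there is a finitely supported prior for two bidders and two items under which no SP auction of menu size at most $K$ is $\frac1{100}$-optimal.*

*Proof.* Let $v_{\max}=8$, $N=4K$, $\kappa=1/25$, and $h=\kappa/(2N^2)$. Draw $s$ uniformly from $\{1,\dots,N\}$. Let $\chi_s=1$ for odd $s$ and $\chi_s=0$ for even $s$. Bidder 1 has type $v^s=(5-h\chi_s,\ \kappa s/N)$. Bidder 2 values only item 1. Her value is 6 when $s$ is even, and is equally likely to be 6 or 8 when $s$ is odd.

(I) Offer item 1 to Bidder 2 at price $6+2\chi_s$. Against value 8, give Bidder 1 nothing. Against value 6, give her $(\chi_s,s/N)$ at price $(5-h)\chi_s+hs^2$. Her utility from bidding $v^{s'}$ is then
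$$h(1-\chi_s)\chi_{s'}+h\big(s^2-(s-s')^2\big),$$
which is maximized at $s'=s$. By Lemma 1(c), $\mathrm{OPT}\ge25/4-h/4$.

(II) In any SP auction, let $\theta_s$ and $y_s\le1-\theta_s$ be the two bidders' probabilities of winning item 1 at $(v^s,6)$. Conditional on an even $s$, revenue is at most $6-\theta_s+\kappa$. For odd $s$, Bidder 2 has utility at least $2y_s$ at value 8. Conditional revenue is then at most
$$\tfrac12(5\theta_s+6y_s)+\tfrac12(8-2y_s)+\kappa\le6+\theta_s/2+\kappa.$$
Total revenue is therefore at most
$$\frac{25}4+\kappa-\frac1N\sum_{s\text{ odd}}\Big(\frac{1-\theta_s}2+\theta_{s+1}\Big).$$

(III) Suppose Bidder 1's menu against value 6 has at most $K$ elements. Call an odd $s$ *exceptional* if the element chosen at $v^s$ is optimal at no larger odd index. Each element accounts for at most one exceptional index, so at least $N/2-K=N/4$ odd indices are not exceptional.

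The odd types are collinear. At a non-exceptional $s$, the chosen element is therefore also optimal at the midpoint of $v^s$ and $v^{s+2}$. This midpoint is $v^{s+1}-(h,0)$, so Lemma 1(a) gives $\theta_{s+1}\ge\theta_s$. The corresponding summand is at least $1/2$. The revenue loss is at least $1/8-\kappa-h/4>0.08=v_{\max}/100$. ∎

## 5 Constructing Finite Compatible Menus

We now prove upper bounds, taking $v_{\max}=1$ and $\epsilon<1$. By Theorem 6, any such bound must use a property of the prior.

### 5.1 Independent Bidders

We simplify one bidder at a time, while her rivals respond to a resampled version of her bid. For a Markov kernel $\Gamma$ on $V$, write $\Gamma x(v)$ for the expectation of $x(v')$ when $v'\sim\Gamma(v)$.

**Lemma 7 [Simplifying One Bidder].** *Let $1/\eta\ge2$ be an integer. There is a partition $\mathcal P$ of $V$ into $\exp\exp(O(\eta^{-m-1}))$ convex polyhedral cells with the following property. Every distribution $G$ on $V$ has a $G$-preserving kernel $\Gamma$, constant on cells, such that every single-bidder SP auction $(x,p)$ has an IC and IR replacement $(x',p')$, constant on cells, with $p'\ge0$ and*
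$$\mathbf 0\le x'(v)\le\Gamma x(v)+6\eta\mathbf 1,\qquad p'(v)\ge\Gamma p(v)-8m\eta\qquad\text{for all }v.$$
*The replacement depends measurably on finitely many averages of $(x,p)$.*

*Proof.* (I) *Resampling.* Put $J=m/\eta$, $L=\eta^{-m-1}$, $h_1=\eta$, and $h_{k+1}=\eta h_k^2/(8mJ)$. For $1\le k\le L$ and $0\le t<J$, grid $(k,t)$ consists of the half-open cubes of side $h_k$ that meet $V$ and have corners in $h_k(\mathbb Z+t/J)^m$. Let $Q_{k,t}(v)$ be its cube containing $v$.

For a cube $Q$, let $G_Q$ be $G$ conditioned on $Q$. If $G(Q)=0$, use any point mass in $Q\cap V$. The kernel $\Gamma$ picks $(k,t)$ uniformly and samples from $G_{Q_{k,t}(v)}$. It preserves $G$.

Let $(\bar x_Q,\bar p_Q)$ be the mean of $(x,p)$ under $G_Q$, and let $u$ be truthful utility. IC implies
$$u(v)-\|v-v'\|_1\le\langle v,x(v')\rangle-p(v')\le u(v).\tag{3}$$
Thus $(\bar x_Q,\bar p_Q)$ gives every type $v$ utility at most $u(v)$. If $v\in Q$ and $Q$ has side $h$, it gives at least $u(v)-mh$.

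(II) *Menus.* Put $\rho=h_{L+1}$. The *base* of a cube $Q$ is $(\bar x_Q,\bar p_Q)$ with each coordinate rounded down to a multiple of $\rho$. If $c_Q$ is the center of $Q$, its *tag* is the bundle-price pair
$$\big(\eta(c_Q+\mathbf 1),\ \eta\|c_Q\|_2^2/2\big).$$
The tag's bundle lies in $[0,3\eta]^m$ and its price lies in $[0,m\eta]$. Its utility to $v$ is $-\frac\eta2\|v-c_Q\|_2^2$ plus a term independent of $Q$.

Menu $M_{k,t}$ contains $\mathrm{base}(Q')+\mathrm{tag}(Q)$ whenever $Q$ belongs to grid $(k,t)$, $Q'$ belongs to any grid, and $\|\bar x_{Q'}-\bar x_Q\|_\infty\le\eta$. The bidder chooses an optimal element from each menu. Let $(x',p')$ be the average of her $LJ$ choices. This rule is IC.

(III) *Most choices are accurate.* Call $(k,t)$ *good* for $v$ if both of the following hold:

- $v$ is at distance at least $h_k/(2J)$ from every wall of grid $(k,t)$;
- some $\ell\in\{k+1,\dots,L\}$ satisfies $\|\bar x_{Q_{\ell,t}(v)}-\bar x_{Q_{k,t}(v)}\|_\infty\le\eta$.

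For each $k$, the first condition fails for at most $m=\eta J$ shifts. For the second, fix $t$ and divide the bundle space into $\eta^{-m}$ boxes of side $\eta$. An index $k$ can fail only if it is the last one whose average bundle lies in its box. This happens for at most $\eta L$ indices. Hence, for every $v$, at most a $2\eta$ fraction of pairs are bad.

Take a good pair and put $Q=Q_{k,t}(v)$. Tag $Q$ beats every other tag in its grid by at least $\eta h_k^2/(2J)$. It is offered with the base of $Q_{\ell,t}(v)$, whose utility is at least $u(v)-2mh_{k+1}$. No base has utility above $u(v)+\rho$. Since $3mh_{k+1}<\eta h_k^2/(2J)$, the chosen element carries tag $Q$.

Its bundle is therefore at most $\bar x_Q+4\eta\mathbf 1$. Its base has value at least $\langle v,\bar x_Q\rangle-m(\eta+\rho)$ and utility at most $u(v)+\rho$. Its price is thus at least
$$\langle v,\bar x_Q\rangle-u(v)-m(\eta+\rho)-\rho\ge\bar p_Q-4m\eta.$$
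For a bad pair, the bundle is at most $(1+3\eta)\mathbf 1$ and the price is at least $0\ge\bar p_Q-m$. Averaging gives $x'\le\Gamma x+6\eta\mathbf 1$ and $p'\ge\Gamma p-6m\eta$.

Each menu has an element of price at most $2m\eta$, obtained from $Q=Q'\ni\mathbf 0$. Applying Lemma 1(b) therefore costs at most another $2m\eta$.

(IV) *The partition.* All elements come from a set of size $\rho^{-O(m)}$ that depends only on $m$ and $\eta$. Break ties by a fixed order on this set. Let $\mathcal P$ consist of the faces, of all dimensions, cut out of $V$ by the grid walls and the pairwise indifference hyperplanes. Both $\Gamma$ and all choices are constant on each face.

An arrangement of $H$ hyperplanes has at most $(2H+1)^m$ faces, so $|\mathcal P|\le\rho^{-O(m^2)}$. Finally, $\log(1/\rho)=O(2^L\log(m/\eta))$. ∎

**Theorem 8 [A Universal Finite Partition].** *There is an absolute constant $C$ with the following property. For all $n,m,\epsilon$, one can partition $V$ into at most $\exp\exp((Cnm/\epsilon)^{m+1})$ convex polyhedral cells so that every independent prior has an $\epsilon$-optimal SP auction depending only on the cells containing the bids. Its menu size is at most the number of cells.*

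*Proof.* Let $1/\eta=\lceil15nm/\epsilon\rceil$, and start with an SP auction within $m\eta$ of optimal. Process the bidders in order. For bidder $i$, take the kernel $\Gamma$ for $F_i$ and do three things:

1. At every $\mathbf v_{-i}$, replace her rule by the rule from Lemma 7.
2. Replace every other bidder's outcome by its expectation when $v_i$ is resampled by $\Gamma$.
3. Divide all bundles and payments by $1+6\eta$.

Before the division, total allocation is at most $\Gamma\sum_l x_l+6\eta\mathbf 1\le(1+6\eta)\mathbf 1$, so the result is feasible. Every rival faces a mixture of IC and IR rules with weights independent of her own bid, so the result is SP.

By independence, resampling preserves the prior. Revenue is at most $m$, so the step loses at most $8m\eta+6m\eta$. The new auction depends on $v_i$ only through its cell, and retains this property for the bidders already processed. The total loss is at most $15nm\eta\le\epsilon$. ∎

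Wang et al. [2024] ask whether mathematical programming alone can produce SP auctions on continuous domains. Theorem 8 gives a finite linear program for doing so, within $\epsilon$ of optimal revenue. Its variables are the outcomes at each profile of cells, and its objective uses only the cell probabilities. IC and IR are affine in the true type, so it suffices to impose them at the vertices of each cell's closure.

### 5.2 A Rival with Few Types

For a class containing the priors $F_\omega$, a single exponential is the correct order.

**Theorem 9 [Single-Exponential Upper Bound].** *For two independent bidders, one of whom has $T$ types, there is an $\epsilon$-optimal SP auction of menu size $\exp(\mathrm{poly}(m,T,1/\epsilon))$.*

*Proof.* Let Bidder 2 have type $w^j$ with probability $\pi_j$. Let $\sigma$ be a sufficiently small constant times $\epsilon/(m^2T)$.

(I) *Stable plans.* A *plan* is a tuple $z=(x^j,p^j,y^j,q^j)_{j\le T}$ with nonnegative bundles, $x^j+y^j\le\mathbf 1$, and prices in $[0,m]$, such that $(y^j,q^j)_j$ is IC and IR for Bidder 2's types. Plans form a convex set. Put
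$$r(z)=\sum_j\pi_j(p^j+q^j),\qquad u_j(v,z)=\langle v,x^j\rangle-p^j.$$
For a measurable map $Z$ from Bidder 1's types to plans, let $U_j(Z)=\mathbb E\,u_j(v,Z(v))$. A *coupling* is a pair $(v,v')$ with both marginals $F_1$. Call $Z$ *$\delta$-stable* if
$$\mathbb E\max\{0,u_j(v,Z(v'))\}\le U_j(Z)+\delta\quad\text{for every }j\text{ and every coupling}.$$
This condition is convex in $Z$, and every SP auction gives a $0$-stable map. Composing couplings and applying Jensen's inequality gives the following fact.

> (∗) Let $Z$ be $\delta$-stable, and let $Z'(v)=\mathbb E[Z(v')\mid v]$ for some coupling. If $U_j(Z')\ge U_j(Z)-\gamma$ for all $j$, then $Z'$ is $(\delta+\gamma)$-stable.

(II) *Choosing a scale.* Let $\Phi(Z)=\mathbb E[r(Z)-\sigma\|Z\|_2^2]$, and let $\Phi^*(\delta)$ be its supremum over $\delta$-stable maps. The function $\Phi^*$ is nondecreasing and lies between $\mathrm{OPT}-4m^2T\sigma\ge-m$ and $2m$.

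Put $C=6mT/\sigma^2$. By pigeonhole, some $\delta=C^{-k}$ with $1\le k\le\lceil3m\sigma^{-5}\rceil$ satisfies $\Phi^*(C\delta)\le\Phi^*(\delta)+\sigma^5$. Take a $\delta$-stable map within $\sigma^5$ of $\Phi^*(\delta)$, and average it under $F_1$ over cubes of side at most $\delta/m$. By (∗) and concavity, the resulting map $Z$ is $2\delta$-stable, takes at most $\lceil m/\delta\rceil^m$ values, and satisfies
$$\Phi(Z)\ge\Phi^*(C\delta)-2\sigma^5.\tag{4}$$

(III) *The menu at $w^j$.* Fix $j$, and let $\lambda_k=(1-\sigma)\mathbf 1[k=j]+\sigma/T$. Write $\tilde u=\sum_k\lambda_ku_k$ and $\tilde U=\sum_k\lambda_kU_k(Z)$. Each plan $z$ of positive probability under $Z$ defines an element
$$\Big(\sum_k\lambda_kx^k,\ \sum_k\lambda_kp^k-\sigma\Big),$$
with supply $\Pr[Z=z]$. Assign Bidder 1's types to these elements so as to maximize expected utility, allowing types to remain unassigned. By duality for the transportation problem, there are nonnegative surcharges under which almost every assigned type prefers her element to all others and to the null element. The surcharged elements and the null element form the menu.

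Complete the assignment arbitrarily to a coupling $(v,v')$ in which $v$ is matched to the plan $Z(v')$. Let $\chi$ indicate that $v$ was assigned. Comparison with the identity assignment, and stability, give
$$\mathbb E\big[\chi(\tilde u(v,Z(v'))+\sigma)\big]\ge\tilde U+\sigma,\qquad \mathbb E\big[\chi\,\tilde u(v,Z(v'))\big]\le\tilde U+2\delta.$$
Hence $\Pr[\chi=0]\le2\delta/\sigma\le\sigma$ and $\mathbb E\,\tilde u(v,Z(v'))\ge\tilde U-2m\delta/\sigma$.

Let $Z'(v)=\mathbb E[Z(v')\mid v]$. Each difference $U_k(Z')-U_k(Z)$ is at most $2\delta$. Their $\lambda$-weighted sum is at least $-2m\delta/\sigma$, and $\lambda_k\ge\sigma/T$. Each is therefore at least $-4mT\delta/\sigma^2$. By (∗) and convexity, $(Z+Z')/2$ is $C\delta$-stable. Jensen's inequality gives
$$\Phi\big((Z+Z')/2\big)\ge\Phi(Z)+\tfrac\sigma4\,\mathbb E\|Z(v)-Z(v')\|_2^2.$$
With (4), this implies $\Pr[\|Z(v)-Z(v')\|_2>\sigma]\le8\sigma^2$.

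Write $x^j(v),p^j(v)$ for the components of $Z(v)$. With probability at least $1-9\sigma$, type $v$ thus has an optimal element with bundle at most $x^j(v)+2\sigma\mathbf 1$ and price at least $p^j(v)-3m\sigma$. Break ties in favor of such an element.

(IV) *The auction.* If $v$ has such an element for every $j$, offer Bidder 2 her menu from $Z(v)$ and the null element, retaining the prescribed choices on her support. Otherwise give her nothing. If she bids outside her support, give Bidder 1 nothing. Apply Lemma 1(b) to Bidder 1, and divide all outcomes by $1+2\sigma$.

The result is feasible and SP. It earns at least $\mathbb E\,r(Z)-O(mT\sigma)\ge\mathrm{OPT}-O(m^2T\sigma)$. Its menus have at most $\max\{\lceil m/\delta\rceil^m,T\}+1$ elements, as required. ∎

### 5.3 Smooth Priors

Call $F$ *$\Lambda$-smooth*, with $\Lambda\ge1$, if for all $h\in(0,\frac12]$ and $\mathbf z\in V^n$ the law of $(1-h)\mathbf v+h\mathbf z$ is within total variation distance $\Lambda h$ of $F$. Independent values with densities of bounded variation satisfy this for some $\Lambda$. This covers the continuous benchmarks used for GemNet.

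**Theorem 10 [Polynomial Menus for Smooth Priors].** *Every $\Lambda$-smooth prior has an $\epsilon$-optimal SP auction of menu size $(2\Lambda nm/\epsilon)^{O(m)}$.*

*Proof.* Let $h$ be a sufficiently small constant times $\epsilon/(\Lambda nm)$. Take an SP auction within $h$ of optimal. Run it at $(1-h)\mathbf v+h\mathbf z$ for uniform $\mathbf z\in V^n$, and charge bidder $i$ the amount $(p_i-h\langle z_i,x_i\rangle)/(1-h)$. Let $(\bar x,\bar p)$ be the expected outcome.

For each $\mathbf z$, utilities are those of the shifted types divided by $1-h$. The new rule is therefore feasible, IC, and IR. It loses at most $(\Lambda+2)mh$ in revenue. Averaging over $z_i$ gives, at fixed rival bids,
$$\|\bar x_i(v)-\bar x_i(v')\|_\infty\le\|v-v'\|_1/h.$$

Take a grid in $V$ that contains $\mathbf 0$ and has spacing at most $\rho=h^5/(3m^2)$. For every grid point $c$, offer bidder $i$ the element
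$$\big(\bar x_i(c)+hc,\ \bar p_i(c)+h\|c\|_2^2/2\big).$$
By (3), comparison with the nearest grid point shows that type $v$ chooses a point $c$ with $\|v-c\|_2^2\le3m\rho/h$. Thus $\|v-c\|_1\le h^2$. Her bundle is at most $\bar x_i(v)+2h\mathbf 1$, and IC shows that her price is at least $\bar p_i(v)-mh$.

The element for $c=\mathbf 0$ has nonpositive price, so Lemma 1(b) lowers no payment. Apply it, and divide all outcomes by $1+2nh$. The result is a feasible SP auction with total loss $O((\Lambda+n)mh)$. ∎

## 6 Closing Remarks

We have shown that expressiveness, exact strategy-proofness, and multiple bidders together require representations exponential in $1/\epsilon$. Independence makes a uniform finite bound possible, and correlation rules one out. Smoothness restores polynomial menus, so small architectures can be justified by assumptions on the prior.

Our bounds leave a gap between one and two exponentials for general independent priors. The hard instances also use three items, with one bidder's values correlated across them. We do not know whether polynomial menus suffice for independent bidders and two items, or when all values are independent. Finally, the constant in Theorem 5 is small, so the theorem describes asymptotic growth and does not give a numerical bound at the accuracies used in current experiments.
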